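\documentclass[preprint,3p]{elsarticle}

\usepackage{amsmath,amssymb,enumerate,hyperref}
\biboptions{authoryear}

\def\N{{\mathbb N}}
\def\Z{{\mathbb Z}}
\def\KL{\mathcal{KL}}
\def\Ki{\mathcal{K}_{\infty}}
\def\W{\mathcal{W}}
\def\G{\mathcal{G}}
\def\one{\mathbf{1}}
\def\mer{\hfill$\circ$}

\newtheorem{teo}{Theorem}[section]
\newtheorem{lema}[teo]{Lemma}
\newtheorem{cor}[teo]{Corollary}
\newtheorem{prop}[teo]{Proposition}
\newtheorem{claim}{Claim}
\newdefinition{defin}[teo]{Definition}
\newdefinition{as}{Assumption}
\newdefinition{rem}{Remark}
\newproof{proof}{\textbf{Proof}}
\renewcommand{\qed}{\hfill$\blacksquare$}

\begin{document}

\begin{frontmatter}

\title{Strong ISS Implies iISS in Space and Time for Impulsive Networks with Summable Couplings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For a single impulsive system with sufficiently regular maps, strong input-to-state stability (ISS) is known to imply strong integral ISS (iISS): the supremum of the input over time can be traded for an integral. We show that in a network the supremum over the nodes can be traded as well. The networks are finite or countable, nonlinear and time-varying, with a common impulse-time sequence and coupling weights having unit row sums. On bounded sets, and uniformly over nodes and time, the maps are bounded, the flow maps are Lipschitz with respect to the weights, and the jump maps are uniformly continuous with respect to them. For this class, strong ISS in the supremum norm is equivalent to a bound on each node by an average of the data, discounted geometrically in time and in graph distance. The comparison functions do not depend on the size or topology of the network, and gain and overshoot are preserved up to any factor larger than one. The analogous estimate for sums over all nodes follows for all dynamics in the class if and only if the weights have a finite halo function, meaning that no set of nodes has substantial influence on disproportionately many others. For globally Lipschitz dynamics on undirected graphs of bounded degree, the summed estimate always implies strong ISS if and only if the graphs have subexponential growth.
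\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

Robust stability estimates for nonlinear systems come in two basic forms. Input-to-state stability (ISS) measures a disturbance by its largest value \citep{sontag89}, and integral ISS (iISS) measures it by an accumulated quantity \citep{sontag98}. An estimate of the first form appears to say little about a disturbance that is large only on rare occasions. Nevertheless, it often implies one of the second form.

\citet{sontag98} proved this for time-invariant differential equations by means of a converse Lyapunov theorem. \citet{hm19a} found an argument that needs no Lyapunov function and covers time-varying and switched systems. In \citet{hm19b} they carried it over to impulsive systems, with stability understood in the strong sense, in which both elapsed time and the number of jumps produce decay. Strong stability is the convention of hybrid systems theory \citep{caiteel09}, and the weak notion of \citet{hlt08} is known to lack robustness \citep{hm20}. Recently, \citet{aps26} established the implication for linear systems on Banach spaces with essentially bounded inputs. In all these results, the supremum that is replaced by an integral is a supremum over time.

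In a network there is a second supremum, taken over the nodes. Disturbance string stability \citep{bj17}, scalable ISS \citep{bk18,xrm20} and the small-gain theory of \citet{mkg20} bound the largest node state by the largest node input, uniformly in the number of nodes. Other works, such as \citet{kmsnz19}, bound sums over the nodes. The first kind of estimate does not distinguish a disturbance at one remote node from the same disturbance at every node. For independent, identically distributed unbounded disturbances, it degenerates as the network grows. Converting ISS into iISS in time removes neither defect, because the integrand is still a supremum over the nodes. The cited works give sufficient conditions, of small-gain or contraction type, for one kind of estimate or the other. To our knowledge, the relationship between the two kinds has not been determined for general nonlinear networks.

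This paper determines it for finite or countable networks of time-varying impulsive systems with a common impulse-time sequence. The couplings are dominated by a matrix $W$ of nonnegative weights with unit row sums. On bounded sets, the maps are uniformly bounded, the flow maps are uniformly Lipschitz, and the jump maps are uniformly continuous (Assumption~\ref{as:loc}). No stability of individual nodes and no small-gain, monotonicity or contraction condition is required. There are three main results.

\begin{enumerate}[1)]
\item For every topology, strong ISS is equivalent to an integral estimate for each node (Theorem~\ref{thm:main}). In the absence of impulses and for zero initial state, this estimate gives
\begin{equation*}
\alpha(|x_i(t)|)\le\sum_j\pi_{ij}\int_{t_0}^te^{-(t-s)}\,\alpha\big(c\rho(|u_j(s)|)\big)\,ds,
\qquad (\pi_{ij})=(1-q)\sum_{n\ge0}q^nW^n.
\end{equation*}
Here $\rho$ is the ISS gain, $c>1$ and $q\in(0,1)$ are arbitrary, and $\alpha\in\Ki$ does not depend on $W$ or on the number of nodes. The supremum in the ISS bound can thus be replaced by a nonlinear mean over space and time, at an arbitrarily small cost in gain. It follows that such a network attenuates disturbances with distance, and that it tolerates unbounded random inputs having a suitable moment, uniformly in its size.

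\item Strong ISS implies the corresponding estimate for $\sum_i\alpha(|x_i(t)|)$, for all admissible dynamics on a given set of topologies, if and only if these topologies have a finite halo function (Theorem~\ref{thm:halo}).

\item For globally Lipschitz dynamics on undirected graphs of bounded degree, the summed estimate always implies strong ISS if and only if the graphs have subexponential growth (Theorem~\ref{thm:growth}). The three properties therefore coincide for such dynamics on strings and lattices. With local Lipschitz continuity only, this converse fails even on strings (Proposition~\ref{prop:focus}).
\end{enumerate}

Our starting point is the idea of \citet{hm19a,hm19b} of comparing a trajectory with the one generated by a truncated input. In a network the two trajectories need not be close, since one large input can move a few nodes a long way. We therefore count the nodes at which they are not close, truncate the state as well as the input, and do so at all amplitudes simultaneously. The result is an infinite triangular system of inequalities, which can be solved whatever the size of its coefficients.

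Several other ingredients have precedents. For a single time-invariant differential equation, exponentially discounted estimates follow from \citet{pw96}, and \citet{grune02} obtained a fading-memory supremum estimate that preserves gain and overshoot. Bounds by time averages of the input are studied for time-varying systems in \citet{hlrm25}. Decomposition by amplitude is the standard tool of nonlinear interpolation \citep{orlicz54,tartar72}, and our statements with power functions are in the spirit of that theory. Finite-horizon locality estimates go back to \citet{lr72}, and spatial decay in linear networks is studied in \citet{mj08}. Subexponential growth is a familiar condition for the independence of $p$ of linear $L^p$ spectra \citep{sturm93}. The halo function is borrowed from differentiation theory \citep{guzman75} and is related to monopolies in graphs \citep{peleg02}.

Section~\ref{sec:networks} introduces the networks and the stability properties. Section~\ref{sec:char} proves the nodewise characterization of strong ISS, and Section~\ref{sec:agg} treats sums over the nodes. Some proofs are deferred to Section~\ref{sec:proofs}, and Section~\ref{sec:conc} concludes.

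\textbf{Notation.} The Euclidean norm is $|\cdot|$. The class $\Ki$ consists of the continuous, strictly increasing and unbounded functions on $[0,\infty)$ that vanish at zero. We write $\beta\in\KL$ if $\beta(\cdot,t)\in\Ki$ for each $t$ and $\beta(r,\cdot)$ is nonincreasing with limit zero for each $r$, and we set $\beta_0:=\beta(\cdot,0)$. A set $A$ has cardinality $\#A$ and indicator $\one_A$. A \emph{weight} on a countable set $I$ is a row vector $m=(m_i)_{i\in I}$ of nonnegative reals. We write $m(A)=\sum_{i\in A}m_i$, and $m\{P_i\}$ for the weight of the set of those $i$ for which the statement $P_i$ holds. Sums and integrals of nonnegative terms may equal $+\infty$. Inequalities between vectors are componentwise. A matrix is \emph{stochastic} if it is nonnegative and each row sums to one.

\section{Stability of Impulsive Networks with Inputs}
\label{sec:networks}

\subsection{Impulsive networks with inputs}

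Let $I$ be a nonempty finite or countable set of nodes, and consider
\begin{subequations}
\label{eq:net}
\begin{align}
\dot x_i(t)&=f_i(t,x(t),u_i(t)), && t\notin\gamma,\\
x_i(t)&=x_i(t^-)+g_i(t,x(t^-),u_i(t)), && t\in\gamma,
\end{align}
\end{subequations}
for $i\in I$ and $t\ge0$. The variables $x_i$ and $u_i$ take values in Euclidean spaces whose dimensions may depend on $i$. The state $x=(x_i)_{i\in I}$ belongs to the Banach space $X$ of all $\xi$ with $\|\xi\|:=\sup_i|\xi_i|<\infty$. Each $f_i(t,\xi,\mu)$ is Lebesgue measurable in $t$ and continuous in $(\xi,\mu)$. The set $\gamma\subset(0,\infty)$ of impulse times has finitely many points in each bounded interval. A node that does not jump at $\tau\in\gamma$ is described by $g_i(\tau,\cdot,\cdot)=0$, and $\gamma=\emptyset$ gives a network of differential equations.

The network comes with a stochastic matrix $W=(w_{ij})_{i,j\in I}$. Its entry $w_{ij}$ bounds the relative influence of node $j$ on node $i$, in the sense of Assumption~\ref{as:loc} below. We write $\Sigma=(\gamma,W,f,g)$. The distance from $i$ to $j$ is $d(i,j):=\inf\{n\ge0:(W^n)_{ij}>0\}$. For $q\in(0,1)$, define the stochastic matrix
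\begin{equation}
\label{eq:Pi}
\Pi=(\pi_{ij}):=(1-q)\sum_{n\ge0}q^nW^n,
\end{equation}
known in network science as the personalized PageRank matrix. Directly from the series,
\begin{equation}
\label{eq:Piprop}
\pi_{ii}\ge1-q,\qquad \Pi W\le\Pi/q,\qquad \sum_{j:\,d(i,j)\ge D}\pi_{ij}\le q^D\quad\text{for all real }D\ge0.
\end{equation}

Let $\nu$ be Lebesgue measure plus a unit mass at each point of $\gamma$, and put
\begin{equation*}
\theta(s,t):=\nu((s,t])=t-s+\#\big(\gamma\cap(s,t]\big).
\end{equation*}
An \emph{input} is a collection $u=(u_i)$ of Lebesgue measurable functions on $[0,\infty)$ such that
\begin{equation*}
\|u_J\|:=\sup_i\|u_i\|_{L^\infty(J,\nu)}<\infty
\end{equation*}
for every bounded interval $J$. This norm takes the values at impulse times into account. A \emph{solution} is a map $x:[t_0,T_x)\to X$, bounded on compact subintervals, right-continuous and with left limits, such that for all $i$ and $t$,
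\begin{equation*}
x_i(t)=x_i(t_0)+\int_{t_0}^tf_i(s,x(s),u_i(s))\,ds+\sum_{\tau\in\gamma\cap(t_0,t]}g_i(\tau,x(\tau^-),u_i(\tau)).
\end{equation*}

\subsection{Families of networks}

Following \citet{hm19b}, we state all properties for a family $\Sigma_\Lambda=\{\Sigma_\lambda\}_{\lambda\in\Lambda}$ and require the same comparison functions to serve for all its members. Members may differ in their node sets, matrices, impulse times and maps. Examples are a single infinite network and the platoons of all lengths that use a given controller. The index $\lambda$ is omitted from the notation. If the matrix of every member belongs to a set $\W$, we speak of a family \emph{over} $\W$.

\subsection{Stability definitions}

Given $\sigma,\chi\in\Ki$ and $\kappa>0$, the discounted energy of the data at node $j$ is
\begin{equation}
\label{eq:E}
E_j(t):=e^{-\kappa\theta(t_0,t)}\sigma(|x_j(t_0)|)+\int_{(t_0,t]}e^{-\kappa\theta(s,t)}\chi(|u_j(s)|)\,d\nu(s).
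\end{equation}
With $\eta_\kappa:=1-e^{-\kappa}$, the discount factors satisfy
\begin{equation}
\label{eq:mass}
e^{-\kappa\theta(t_0,t)}+\int_{(t_0,t]}e^{-\kappa\theta(s,t)}\,d\nu(s)\le\frac1{\eta_\kappa}.
\end{equation}
Indeed, the left-hand side $z(t)$ starts at $1$, obeys $\dot z=1-\kappa z$ between impulses and is mapped to $e^{-\kappa}z+1$ at each impulse. Since $\eta_\kappa\le\min\{1,\kappa\}$, it never exceeds $1/\eta_\kappa$.

\begin{defin}
\label{def:stab}
The family $\Sigma_\Lambda$ is
\begin{enumerate}[a)]
\item \emph{strongly ISS} if there are $\beta\in\KL$ and $\rho\in\Ki$ such that
\begin{equation}
\label{eq:iss}
\|x(t)\|\le\max\big\{\beta(\|x(t_0)\|,\theta(t_0,t)),\ \rho(\|u_{(t_0,t]}\|)\big\};
\end{equation}
\item \emph{exponentially ISS with gain $G>0$} if \eqref{eq:iss} holds with $\rho(r)=Gr$ and $\beta(r,t)=Mre^{-t/M}$ for some $M\ge1$;
\item \emph{strongly nodewise iISS} if there are $\alpha,\sigma,\chi\in\Ki$, $\kappa>0$ and $q\in(0,1)$ such that
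\begin{equation}
\label{eq:node}
\alpha(|x_i(t)|)\le\sum_{j\in I}\pi_{ij}E_j(t)\qquad\text{for all }i\in I;
\end{equation}
\item \emph{strongly aggregate iISS} if there are $\alpha,\sigma,\chi\in\Ki$ and $\kappa>0$ such that
\begin{equation}
\label{eq:agg}
\sum_{i\in I}\alpha(|x_i(t)|)\le\sum_{j\in I}E_j(t).
\end{equation}
\end{enumerate}
Each estimate is required for every member, initial time $t_0\ge0$, input $u$, solution $x$ and time $t\in[t_0,T_x)$.
\end{defin}

\begin{rem}
Writing a sum instead of the maximum in \eqref{eq:iss} defines the same property. Taking $t=t_0$ shows that $\beta_0(r)\ge r$. For networks with one node, \eqref{eq:node} and \eqref{eq:agg} coincide, and dropping the discount factor under the integral gives strong iISS as defined in \citet{hm19b}.\mer
\end{rem}

\section{A characterization of strong ISS}
\label{sec:char}

\subsection{Assumptions and statement}

The discrepancy between $\xi,\zeta\in X$, as seen from node $i$, is
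\begin{equation*}
D_i(\xi,\zeta):=|\xi_i-\zeta_i|+\sum_jw_{ij}|\xi_j-\zeta_j|.
\end{equation*}

\begin{as}
\label{as:loc}
For every $R>0$ there are $L_R>0$ and $\omega_R\in\Ki$ such that, for all members, all $i$ and $t$, and all $\|\xi\|,\|\zeta\|,|\mu|\le R$,
\begin{enumerate}[i)]
\item $|f_i(t,\xi,\mu)|\le L_R$ and $|g_i(t,\xi,\mu)|\le L_R$;
\item $|f_i(t,\xi,\mu)-f_i(t,\zeta,\mu)|\le L_RD_i(\xi,\zeta)$;
\item $|g_i(t,\xi,\mu)-g_i(t,\zeta,\mu)|\le\omega_R(D_i(\xi,\zeta))$.
\end{enumerate}
\end{as}

This accommodates nearest-neighbour, summable long-range and mean-field couplings. Weights whose row sums are merely uniformly bounded can be made stochastic by scaling them and enlarging the diagonal. The jump maps need not be Lipschitz, and no uniform continuity in the input is required.

Since $D_i(\xi,\zeta)\le2\|\xi-\zeta\|$, the usual contraction argument in $C([t_0,t_1],X)$, applied between impulses, gives existence and uniqueness of solutions. A solution can be continued as long as it stays bounded. In a strongly ISS family, maximal solutions are therefore defined on $[t_0,\infty)$.

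Some statements use the following stronger assumption.

\begin{as}
\label{as:glob}
There is $L>0$ such that, for all members and all arguments, $f_i(t,0,0)=0$ and
\begin{equation*}
|f_i(t,\xi,\mu)-f_i(t,\zeta,\mu')|\le L\big(D_i(\xi,\zeta)+|\mu-\mu'|\big),
\end{equation*}
and the same holds for $g_i$.
\end{as}

\begin{teo}
\label{thm:main}
Let $\Sigma_\Lambda$ satisfy Assumption~\ref{as:loc}. Then $\Sigma_\Lambda$ is strongly ISS if and only if it is strongly nodewise iISS.

More precisely, let \eqref{eq:iss} hold and let $q\in(0,1)$, $\kappa>0$ and $c>1$ be arbitrary. There is $\alpha\in\Ki$, depending only on $\beta,\rho,q,\kappa,c$ and $(L_R,\omega_R)_{R>0}$, such that \eqref{eq:node} holds with
\begin{equation}
\label{eq:gains}
\sigma(r)=\eta_\kappa\,\alpha(c\beta_0(r)),\qquad\chi(r)=\eta_\kappa\,\alpha(c\rho(r)).
\end{equation}
If Assumption~\ref{as:glob} holds and $\beta,\rho$ are as in Definition~\ref{def:stab}b), then $\alpha(r)=r^p$ can be taken for every sufficiently large $p$.
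\end{teo}

By \eqref{eq:mass}, the choice \eqref{eq:gains} gives
\begin{equation}
\label{eq:Ebound}
E_j(t)\le\alpha\big(c\max\{\beta_0(\|x(t_0)\|),\rho(\|u_{(t_0,t]}\|)\}\big).
\end{equation}
Thus \eqref{eq:node} returns the overshoot bound and the gain in \eqref{eq:iss}, up to the factor $c$.

\subsection{Preliminary results}

Let $\phi:(0,1)\to[1,\infty)$. We say that a weight $m$ has \emph{halo bound} $\phi$ for the matrix $W$ if
\begin{equation}
\label{eq:halo}
m\{(W\one_A)_i>\delta\}\le\phi(\delta)\,m(A)\qquad\text{for all }A\subset I,\ \delta\in(0,1).
\end{equation}
The first lemma states that changing the data on a small set changes the state appreciably only on a proportionally small set. It does not involve stability.

\begin{lema}
\label{lem:comp}
Let Assumption~\ref{as:loc} hold and let $\phi$ be given. For all $R,T,\varepsilon>0$ there is $C(R,T,\varepsilon)>0$, depending otherwise only on $L_R$, $\omega_R$ and $\phi$, with the following property. Let $m$ have halo bound $\phi$ for the matrix of a member. Let $x,y$ be solutions of this member on $[s,t]$ with inputs $u,v$, where $\theta(s,t)\le T$ and all components of $x,y,u,v$ are bounded by $R$ on $[s,t]$. Then
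\begin{equation}
\label{eq:comp}
m\{|x_i(t)-y_i(t)|>\varepsilon\}\le C(R,T,\varepsilon)\Big[m\{x_i(s)\ne y_i(s)\}+\int_{(s,t]}m\{u_i(\tau)\ne v_i(\tau)\}\,d\nu(\tau)\Big].
\end{equation}
\end{lema}

\begin{lema}
\label{lem:lin}
Let Assumption~\ref{as:glob} hold, let $m$ be a row of $\Pi$, and set $L^*:=L(1+1/q)$. Any two solutions $x,y$ on $[s,t]$, with inputs $u,v$, satisfy
\begin{equation*}
\sum_jm_j|x_j(t)-y_j(t)|\le e^{L^*\theta(s,t)}\sum_jm_j|x_j(s)-y_j(s)|+L\int_{(s,t]}e^{L^*\theta(\tau,t)}\sum_jm_j|u_j(\tau)-v_j(\tau)|\,d\nu(\tau).
\end{equation*}
\end{lema}

The proofs are given in Sections~\ref{sec:pf-comp} and~\ref{sec:pf-lin}. The next result is the source of both the nodewise and the aggregate estimates.

\begin{teo}
\label{thm:weighted}
Let Assumption~\ref{as:loc} and \eqref{eq:iss} hold, and let $\phi$, $\kappa>0$, $c>1$ and $\eta\in(0,1]$ be given. There is $\alpha\in\Ki$, depending only on $\beta,\rho,\phi,\kappa,c,\eta$ and $(L_R,\omega_R)_{R>0}$, such that for every member, every weight $m$ with halo bound $\phi$ for its matrix, and every solution,
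\begin{equation}
\label{eq:weighted}
\sum_im_i\,\alpha(|x_i(t)|)\le\sum_jm_jE_j(t)\qquad\text{for all }t\ge t_0,
\end{equation}
where $E_j$ is formed with $\sigma(r)=\eta\,\alpha(c\beta_0(r))$ and $\chi(r)=\eta\,\alpha(c\rho(r))$.
\end{teo}

\begin{proof}
\emph{Construction of $\alpha$.} Put $a:=c^{1/3}$ and $r_k:=a^k$ for $k\in\Z$. Choose $T_k>0$ with $\beta(r_{k+1},T_k)\le r_{k-1}$. For integers $k\le l$, define
\begin{equation}
\label{eq:consts}
\begin{gathered}
R_l:=\max\{\beta_0(r_{l+1}),\rho^{-1}(r_{l-1})\},\qquad\varepsilon_{kl}:=(r_k-r_{k-1})2^{k-l-1},\\
C_{kl}:=e^{\kappa(T_k+1)}\,C(R_{l+1},T_k+1,\varepsilon_{kl}),
\end{gathered}
\end{equation}
with $C$ from Lemma~\ref{lem:comp}. Note that $\sum_{l\ge k}\varepsilon_{kl}=r_k-r_{k-1}$. Select positive numbers $h_k$, $k\in\Z$, such that
\begin{equation}
\label{eq:h}
h_{k+1}\ge2h_k,\qquad h_kC_{kl}\le\eta\,2^{k-l-2}h_{l+1}\quad\text{for all }k\le l.
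\end{equation}
To see that this is possible, observe that each condition is a lower bound on a ratio $h_{k'}/h_k$ with $k<k'$. Choose the terms in the order $h_0,h_1,h_{-1},h_2,h_{-2},\ldots$ Each new index is either larger or smaller than all earlier ones. The finitely many conditions linking the new term to the earlier terms are met by taking it large enough in the first case and small enough in the second.

Define
\begin{equation*}
H(r):=\sum_{k:\,r_k<r}h_k.
\end{equation*}
By the first condition in \eqref{eq:h}, $H$ is finite, tends to zero as $r\to0$ and is unbounded. It equals $H(r_{k+1})$ on $(r_k,r_{k+1}]$, and $H(r_k)$ increases strictly with $k$. Let $\alpha$ be any function in $\Ki$ with $\alpha(r_k)=H(r_k)$ for all $k$, for instance the piecewise linear one. Then
\begin{equation}
\label{eq:sandwich}
\alpha(r)\le H(r)\le\alpha(ar)\qquad\text{for all }r\ge0.
\end{equation}

\emph{A recursion between amplitudes.} Fix a member, a weight $m$, a solution $x$ with input $u$, and a time $t^*\ge t_0$. Set
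\begin{gather*}
N_k(t):=m\{|x_i(t)|>r_k\},\qquad U_k(t):=m\{\rho(|u_i(t)|)>r_k\},\qquad Z_k:=m\{\beta_0(|x_i(t_0)|)>r_k\},\\
n_k:=\sup_{t_0\le t\le t^*}e^{\kappa\theta(t_0,t)}N_k(t),\qquad b_k:=Z_k+\int_{(t_0,t^*]}e^{\kappa\theta(t_0,\tau)}U_k(\tau)\,d\nu(\tau).
\end{gather*}

\begin{claim}
\label{clm:rec}
For every $k\in\Z$,
\begin{equation}
\label{eq:rec}
n_k\le\sum_{l\ge k}C_{kl}\,(n_{l+1}+b_{l-1}).
\end{equation}
\end{claim}

\noindent\textbf{Proof of Claim~\ref{clm:rec}:} Fix $k$ and $t\in[t_0,t^*]$. We choose a time $s\in[t_0,t]$ and states $\xi^l$, $l\ge k$, as follows.
\begin{enumerate}[(a)]
\item If $\theta(t_0,t)>T_k+1$, take $s$ with $T_k\le\theta(s,t)\le T_k+1$. Such an $s$ exists because $\theta(\cdot,t)$ is right-continuous and decreases to zero with jumps of size one. Obtain $\xi^l$ from $x(s)$ by setting to zero the components with $|x_i(s)|>r_{l+1}$.
\item If $\theta(t_0,t)\le T_k+1$, take $s=t_0$. Obtain $\xi^l$ from $x(t_0)$ by setting to zero the components with $\beta_0(|x_i(t_0)|)>r_{l-1}$.
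\end{enumerate}
In both cases, put $u_i^l(\tau):=u_i(\tau)$ if $\rho(|u_i(\tau)|)\le r_{l-1}$, and $u_i^l(\tau):=0$ otherwise. Let $y^l$ be the solution with $y^l(s)=\xi^l$ and input $u^l$. By \eqref{eq:iss}, all components of $y^l$ and $u^l$ are bounded by $R_l$. Moreover,
\begin{equation*}
\|y^k(t)\|\le r_{k-1},
\end{equation*}
by the choice of $T_k$ in case (a) and by that of $\xi^k$ in case (b).

For all large $l$ we have $\xi^l=x(s)$, and $u^l=u$ holds $\nu$-almost everywhere on $(s,t]$. By uniqueness, $y^l(t)=x(t)$ for these $l$. Hence $x(t)=y^k(t)+\sum_{l\ge k}(y^{l+1}(t)-y^l(t))$, with finitely many nonzero terms. If $|x_i(t)|>r_k$, it follows that $|y_i^{l+1}(t)-y_i^l(t)|>\varepsilon_{kl}$ for some $l\ge k$.

We apply Lemma~\ref{lem:comp} to each pair $y^l,y^{l+1}$. Their data differ only where the truncation at level $l$ is active. Therefore
\begin{equation*}
N_k(t)\le e^{-\kappa(T_k+1)}\sum_{l\ge k}C_{kl}\Big[Y_l+\int_{(s,t]}U_{l-1}\,d\nu\Big],
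\end{equation*}
where $Y_l=N_{l+1}(s)$ in case (a) and $Y_l=Z_{l-1}$ in case (b). For $\tau\in[s,t]$ we have $\theta(t_0,t)\le\theta(t_0,\tau)+T_k+1$. Multiplying by $e^{\kappa\theta(t_0,t)}$ thus bounds $e^{\kappa\theta(t_0,t)}N_k(t)$ by the right-hand side of \eqref{eq:rec}. Taking the supremum over $t$ proves the claim.\mer

\medskip
\emph{Summation.} We show that
\begin{equation}
\label{eq:sum}
\sum_{k\in\Z}h_kn_k\le\eta\sum_{k\in\Z}h_{k+2}b_k.
\end{equation}
We may assume that the right-hand side is finite, so that every $b_k$ is finite. The solution is bounded on $[t_0,t^*]$ and $\|u_{(t_0,t^*]}\|<\infty$, so $n_k=b_k=0$ for all large $k$. Downward induction in \eqref{eq:rec} then shows that every $n_k$ is finite. In particular, $S_K:=\sum_{k\ge K}h_kn_k$ is finite for each $K\in\Z$. By \eqref{eq:h}, $\sum_{k\le l}h_kC_{kl}\le\eta h_{l+1}/2$. Multiplying \eqref{eq:rec} by $h_k$ and summing gives
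\begin{equation*}
S_K\le\frac\eta2\sum_{l\ge K}h_{l+1}(n_{l+1}+b_{l-1})\le\frac12S_K+\frac\eta2\sum_{k\in\Z}h_{k+2}b_k.
\end{equation*}
Subtracting $S_K/2$ and letting $K\to-\infty$ yields \eqref{eq:sum}.

Finally, $\sum_kh_kN_k(t^*)=\sum_im_iH(|x_i(t^*)|)$, and $\sum_{k:\,r_k<r}h_{k+2}=H(a^2r)$ for all $r\ge0$. By Tonelli's theorem, \eqref{eq:sum} implies
\begin{equation*}
e^{\kappa\theta(t_0,t^*)}\sum_im_iH(|x_i(t^*)|)\le\eta\sum_jm_j\Big[H\big(a^2\beta_0(|x_j(t_0)|)\big)+\int_{(t_0,t^*]}e^{\kappa\theta(t_0,\tau)}H\big(a^2\rho(|u_j(\tau)|)\big)\,d\nu(\tau)\Big].
\end{equation*}
Divide by $e^{\kappa\theta(t_0,t^*)}$ and use \eqref{eq:sandwich} together with $a^3=c$. This gives \eqref{eq:weighted} at $t=t^*$.\qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

($\Leftarrow$) Since $\Pi$ is stochastic, \eqref{eq:node} and \eqref{eq:mass} give
\begin{equation*}
\alpha(\|x(t)\|)\le e^{-\kappa\theta(t_0,t)}\sigma(\|x(t_0)\|)+\chi(\|u_{(t_0,t]}\|)/\eta_\kappa.
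\end{equation*}
Hence \eqref{eq:iss} holds with $\beta(r,t)=\alpha^{-1}(2e^{-\kappa t}\sigma(r))$ and $\rho(r)=\alpha^{-1}(2\chi(r)/\eta_\kappa)$.

($\Rightarrow$) Fix a member and a node $o$, and let $m$ be row $o$ of $\Pi$. By Markov's inequality and \eqref{eq:Piprop},
\begin{equation*}
m\{(W\one_A)_i>\delta\}\le\frac{mW\one_A}{\delta}\le\frac{m(A)}{q\delta}.
\end{equation*}
Thus $m$ has halo bound $\phi(\delta)=1/(q\delta)$, whatever the member and the node. Apply Theorem~\ref{thm:weighted} with this $\phi$ and with $\eta=(1-q)\eta_\kappa$. Keeping only the term $i=o$ on the left of \eqref{eq:weighted} and using $m_o\ge1-q$, we obtain \eqref{eq:node} with \eqref{eq:gains}.

It remains to prove the statement about powers. Under Assumption~\ref{as:glob}, Lemma~\ref{lem:lin} and Markov's inequality show that \eqref{eq:comp} holds for the rows of $\Pi$ with
\begin{equation*}
C(R,T,\varepsilon)=2\max\{1,L\}\,e^{L^*T}R/\varepsilon.
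\end{equation*}
We use this constant in the proof of Theorem~\ref{thm:weighted}. For $\beta(r,t)=Mre^{-t/M}$ and $\rho(r)=Gr$, the time $T_k$ can be chosen independent of $k$, and $R_l=R_0a^l$. Then \eqref{eq:consts} gives $C_{kl}=B(2a)^{l-k}$ for a constant $B$. The sequence $h_k=a^{pk}$ satisfies \eqref{eq:h} whenever $a^p\ge\max\{4a,4B/\eta\}$. For this sequence $H(r_k)=r_k^p/(a^p-1)$, so $\alpha(r)=r^p/(a^p-1)$ is an admissible choice. The constant factor cancels from both sides of \eqref{eq:node}.\qed

\subsection{Consequences and limitations}

\begin{cor}
\label{cor:cons}
Let $\Sigma_\Lambda$ be strongly ISS and satisfy Assumption~\ref{as:loc}, and let $q,\kappa,c,\alpha$ be as in Theorem~\ref{thm:main}. The following hold for every member, every node $i$ and all $t\ge t_0$.
\begin{enumerate}[a)]
\item If $x_j(t_0)=0$ and $u_j=0$ whenever $d(i,j)<D$, then
\begin{equation*}
\alpha(|x_i(t)|)\le q^D\,\alpha\big(c\max\{\beta_0(\|x(t_0)\|),\rho(\|u_{(t_0,t]}\|)\}\big).
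\end{equation*}
\item Let $u$ be a jointly measurable random process whose sample paths are inputs, and let $x$ be the solution process from a deterministic initial state. If $\mathbb E\,\alpha(c\rho(|u_j(s)|))\le P$ for all $j$ and $s$, then
\begin{equation*}
\mathbb E\,\alpha(|x_i(t)|)\le e^{-\kappa\theta(t_0,t)}\alpha\big(c\beta_0(\|x(t_0)\|)\big)+P.
\end{equation*}
\end{enumerate}
\end{cor}

\begin{proof}
For a), combine \eqref{eq:node} with \eqref{eq:Ebound} and the last inequality in \eqref{eq:Piprop}. For b), take expectations in \eqref{eq:node} and use Tonelli's theorem and \eqref{eq:mass}.\qed
\end{proof}

The definition of ISS only limits the amplification of disturbances across the network. By a), they are in fact attenuated with distance, uniformly for all time. Item b) requires no independence in time or between nodes, and its bound does not grow with the number of nodes.

\begin{rem}
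For one node, Assumption~3 of \citet{hm19b}, together with the standing hypotheses there, implies Assumption~\ref{as:loc}. Theorem~\ref{thm:main} therefore contains the main result of that paper, Theorem~4.1.\mer
\end{rem}

\begin{rem}
Lipschitz continuity in the supremum norm cannot replace the summable couplings of Assumption~\ref{as:loc}. The scalar networks $\dot x_i=-2x_i+\max_j|x_j|+u_i$ with $N$ nodes, $N\in\N$, and no impulses form an exponentially ISS family. From $x(0)=0$, a unit input at any single node $j$ gives $x_j(t)\ge(1-e^{-2t})/2$, and hence $x_1(1)\ge(1-3e^{-2})/4>1/7$. Whatever matrix $W$ is used, some $j$ has $\pi_{1j}\le1/N$. Then \eqref{eq:node} would give $\alpha(1/7)\le\chi(1)/N$ for all $N$.\mer
\end{rem}

\begin{rem}
The strong form of stability is also essential. Define the weak properties by replacing $\theta(s,t)$ with $t-s$ in \eqref{eq:E} and \eqref{eq:iss}. Take $I=\N$, $w_{i,i+1}=1$, the flow $\dot x_i=-x_i+u_i$ and the jumps $x_i(\tau)=x_{i+1}(\tau^-)$. This network satisfies Assumption~\ref{as:glob}. It is weakly ISS uniformly over all $\gamma$, because jumps do not increase $\|x\|$. If $(t_0,t_0+1]$ contains $N$ impulses, $u=0$ and $x(t_0)=\one_{\{N+1\}}$, then $x_1(t_0+1)=e^{-1}$, whereas $\pi_{1,N+1}\le q^N$. The weak nodewise estimate thus fails over every set of impulse-time sequences for which the number of impulses per unit interval is unbounded.\mer
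\end{rem}

\section{Strong ISS and strong aggregate iISS}
\label{sec:agg}

The nodewise estimate holds for every topology. For the aggregate estimate, each of the two implications depends on the topology, and we determine how.

\subsection{When strong ISS implies strong aggregate iISS}

The \emph{halo function} of a nonempty set $\W$ of stochastic matrices is
\begin{equation*}
\phi_\W(\delta):=\sup\left\{\frac{\#\{i:(W\one_A)_i>\delta\}}{\#A}\ :\ W\in\W,\ 0<\#A<\infty\right\},\qquad0<\delta<1.
\end{equation*}

\begin{teo}
\label{thm:halo}
The following statements are equivalent.
\begin{enumerate}[i)]
\item $\phi_\W(\delta)<\infty$ for all $\delta\in(0,1)$.
\item Every strongly ISS family over $\W$ that satisfies Assumption~\ref{as:loc} is strongly aggregate iISS.
\item The family of linear networks $\dot x=-2x+Wx+u$, $W\in\W$, with scalar nodes and no impulses, is strongly aggregate iISS.
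\end{enumerate}
\end{teo}

\begin{proof}
i)$\Rightarrow$ii) The weight $m_i\equiv1$ has halo bound $\max\{1,\phi_\W\}$ for every $W\in\W$, since \eqref{eq:halo} is trivial for empty or infinite $A$. Apply Theorem~\ref{thm:weighted}.

ii)$\Rightarrow$iii) The linear family satisfies Assumption~\ref{as:glob}. It is exponentially ISS because $e^{-2t}e^{tW}$ has norm $e^{-t}$ on $\ell^\infty$.

iii)$\Rightarrow$i) Let $A$ be finite, $x(0)=0$ and $u\equiv\one_A$. Then
\begin{equation*}
x(1)=\int_0^1e^{-2s}e^{sW}\one_A\,ds\ge\Big(\int_0^1se^{-2s}\,ds\Big)W\one_A\ge\tfrac17\,W\one_A.
\end{equation*}
From \eqref{eq:agg} we get $\alpha(\delta/7)\,\#\{i:(W\one_A)_i>\delta\}\le\chi(1)\,\#A$. Hence $\phi_\W(\delta)\le\chi(1)/\alpha(\delta/7)$.\qed
\end{proof}

\begin{rem}
\label{rem:halo}
If all column sums are at most $\bar w$, then $\phi_\W(\delta)\le\bar w/\delta$. This covers graphs of bounded degree, symmetric weights and mean-field coupling. Bounded column sums are not necessary. The matrix on $\N$ with $w_{i1}=1/i$, and $w_{ii}=1-1/i$ for $i\ge2$, has halo function at most $1+1/\delta$. The condition fails when arbitrarily many nodes give a fixed weight to one leader. The proof of iii)$\Rightarrow$i) does not use the discount factor, so in that case even the undiscounted aggregate estimate fails for the linear family.\mer
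\end{rem}

\subsection{When strong aggregate iISS implies strong ISS}

Let $\G$ be a nonempty set of finite or countable undirected graphs whose degrees are bounded by a common number $\Delta$. We identify each graph with its averaging matrix, given by $w_{ij}=1/(1+\deg i)$ if $j=i$ or $j$ is adjacent to $i$, and $w_{ij}=0$ otherwise. Then $d(i,j)$ is the graph distance.

For real $D\ge0$, let $V(D)$ be the largest number of nodes in a ball of radius $D$ in a graph of $\G$. On the integers $V$ is submultiplicative, so the growth rate
\begin{equation*}
v_\G:=\lim_{D\to\infty}V(D)^{1/D}=\inf_{D\in\N}V(D)^{1/D}\ge1
\end{equation*}
exists. We say that $\G$ has \emph{subexponential growth} if $v_\G=1$. Strings, rings and lattices of a fixed dimension have this property. The set of all binary trees does not.

\begin{teo}
\label{thm:growth}
For $\G$ as above, the following statements are equivalent.
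\begin{enumerate}[i)]
\item $\G$ has subexponential growth.
\item Every strongly aggregate iISS family over $\G$ that satisfies Assumption~\ref{as:glob} is strongly ISS.
\end{enumerate}
When they hold, strong ISS, strong nodewise iISS and strong aggregate iISS are equivalent for all families over $\G$ that satisfy Assumption~\ref{as:glob}.
\end{teo}

\begin{proof}
i)$\Rightarrow$ii) Let \eqref{eq:agg} hold. Fix a solution $x$ with input $u$, a time $t\ge t_0$ and a node $o$. Write $\bar x=\|x(t_0)\|$, $\bar u=\|u_{(t_0,t]}\|$ and $\Theta=\theta(t_0,t)$, and put $\ell:=(3L+1)/\ln2$. We remove the data outside a backward cone with vertex $(o,t)$. That is, let $y$ be the solution with initial state and input
\begin{equation*}
y_j(t_0)=\begin{cases}x_j(t_0)&\text{if }d(o,j)\le\ell\Theta,\\0&\text{otherwise,}\end{cases}
\qquad
v_j(\tau)=\begin{cases}u_j(\tau)&\text{if }\tau\in(t_0,t]\text{ and }d(o,j)\le\ell\theta(\tau,t),\\0&\text{otherwise.}\end{cases}
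\end{equation*}
It exists on $[t_0,\infty)$ by Assumption~\ref{as:glob}.

Apply Lemma~\ref{lem:lin} with $q=1/2$, so that $L^*=3L$, and with $m$ equal to row $o$ of $\Pi$. By \eqref{eq:Piprop}, $m_o\ge1/2$, and the nodes at distance greater than $\ell r$ from $o$ have total weight at most $2^{-\ell r}=e^{-(3L+1)r}$. Together with \eqref{eq:mass}, this gives
\begin{equation}
\label{eq:cone1}
|x_o(t)-y_o(t)|\le2e^{-\Theta}\bar x+2L\bar u/\eta_1.
\end{equation}
Subexponential growth makes $B:=\sup_{r\ge0}e^{-\kappa r/2}V(\ell r)$ finite. Applying \eqref{eq:agg} to $y$ and using \eqref{eq:mass} again,
\begin{equation}
\label{eq:cone2}
\begin{split}
\alpha(|y_o(t)|)&\le e^{-\kappa\Theta}V(\ell\Theta)\sigma(\bar x)+\chi(\bar u)\int_{(t_0,t]}e^{-\kappa\theta(\tau,t)}V(\ell\theta(\tau,t))\,d\nu(\tau)\\
&\le Be^{-\kappa\Theta/2}\sigma(\bar x)+B\chi(\bar u)/\eta_{\kappa/2}.
\end{split}
\end{equation}
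The bounds \eqref{eq:cone1} and \eqref{eq:cone2} do not depend on the member or on $o$, and so they give strong ISS.

ii)$\Rightarrow$i) Suppose that $v_\G>1$ and choose $\kappa>0$ with $1+\kappa<v_\G$. For each graph and each of its nodes $o$, assign to every node $j$ with $0<d(o,j)<\infty$ a parent, namely a neighbour that is closer to $o$. Let $K_{ij}=1$ if $i$ is the parent of $j$, and $K_{ij}=0$ otherwise. Consider the family of all the resulting scalar networks
\begin{equation*}
\dot x=-(1+\kappa)x+Kx+u,\qquad\gamma=\emptyset.
\end{equation*}
Since $0\le K\le(1+\Delta)W$, Assumption~\ref{as:glob} holds. The column sums of $K$ are at most one, so $e^{tK}$ has norm at most $e^t$ on $\ell^1$. By variation of constants, \eqref{eq:agg} holds with $\alpha(r)=\sigma(r)=\chi(r)=r$.

On the other hand, let $x(0)=0$ and $u\equiv\one_I$. The number $(K^n\one_I)_o$ counts the nodes at distance $n$ from $o$. For every $D\in\N$, therefore,
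\begin{equation*}
\lim_{t\to\infty}x_o(t)=\sum_{n\ge0}\frac{\#\{j:d(o,j)=n\}}{(1+\kappa)^{n+1}}\ge\frac{\#\{j:d(o,j)\le D\}}{(1+\kappa)^{D+1}}.
\end{equation*}
For a suitable member, the last numerator equals $V(D)\ge v_\G^D$. The responses to inputs of norm one are thus unbounded over the family, which is not strongly ISS.

The final statement follows from Theorems~\ref{thm:main} and~\ref{thm:halo} and Remark~\ref{rem:halo}.\qed
\end{proof}

Global Lipschitz continuity cannot be omitted from Theorem~\ref{thm:growth}.

\begin{prop}
\label{prop:focus}
There is a family over the finite path graphs, with scalar nodes and no impulses, that satisfies Assumption~\ref{as:loc} and is strongly aggregate iISS, but is not strongly ISS.
\end{prop}

The proof is given in Section~\ref{sec:pf-focus}. We finish with the case of linear gains, in which the preceding results relate peak-to-peak estimates to $L^p$ estimates.

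\begin{cor}
\label{cor:lp}
Let $\Sigma_\Lambda$ satisfy Assumption~\ref{as:glob}.
\begin{enumerate}[a)]
\item Suppose that $\Sigma_\Lambda$ is exponentially ISS with gain $G$ and that its matrices have uniformly bounded column sums. For every $c>1$ there is $p_0$ such that, for all $p\ge p_0$ and all solutions with $x(t_0)=0$,
\begin{equation*}
\int_{(t_0,\infty)}\sum_i|x_i|^p\,d\nu\le(cG)^p\int_{(t_0,\infty)}\sum_i|u_i|^p\,d\nu.
\end{equation*}
\item Suppose that $\Sigma_\Lambda$ is a family over a set $\G$ of bounded degree and subexponential growth, and let $1\le p<\infty$. Then $\Sigma_\Lambda$ is exponentially ISS if and only if \eqref{eq:agg} holds with $\alpha$, $\sigma$ and $\chi$ equal to positive multiples of $r^p$.
\end{enumerate}
\end{cor}

The proof is given in Section~\ref{sec:pf-lp}.

\section{Complementary proofs}
\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:comp}}
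\label{sec:pf-comp}

Put $z_i(\tau):=|x_i(\tau)-y_i(\tau)|\le2R$ and $\ell_i:=\nu(\{\tau\in(s,t]:u_i(\tau)\ne v_i(\tau)\})$. By Tonelli's theorem, the integral in \eqref{eq:comp} equals $\sum_im_i\ell_i$. For $A\subset I$ and $\delta\in(0,1)$, let
\begin{equation*}
A^\delta:=A\cup\{i:(W\one_A)_i>\delta\},
\end{equation*}
so that $m(A^\delta)\le(1+\phi(\delta))m(A)$. For $\|\xi\|,\|\zeta\|\le R$ and $r\ge0$, splitting the sum in $D_i$ over $A$ and its complement gives
\begin{equation}
\label{eq:off}
|\xi_j-\zeta_j|\le r\ \text{ for all }j\notin A\quad\Longrightarrow\quad D_i(\xi,\zeta)\le2r+2R\delta\ \text{ for all }i\notin A^\delta.
\end{equation}

The evolution on $[s,t]$ consists of at most $J:=2\lfloor T\rfloor+1$ steps. Each step is either a jump or a flow of duration at most $T$. The final value of a flow that precedes a jump is understood as a left limit.

\begin{claim}
\label{clm:step}
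For every $\varepsilon'\in(0,1)$ there are $\delta\in(0,\varepsilon')$ and $K\ge1$, depending only on $\varepsilon',R,T,L_R,\omega_R$ and $\phi$, with the following property. Suppose that for all $i\notin A$ we have $\ell_i\le\delta$, and $z_i\le\delta$ at the beginning of a step. Then there is $A'\supset A$ with $m(A')\le Km(A)$ such that $z_i\le\varepsilon'$ at the end of the step for all $i\notin A'$.
\end{claim}

\noindent\textbf{Proof of Claim~\ref{clm:step}:} Consider first a jump at time $\tau$. For $i\notin A^\delta$ we have $\ell_i<1=\nu(\{\tau\})$, and hence $u_i(\tau)=v_i(\tau)$. By \eqref{eq:off} and item iii) of Assumption~\ref{as:loc},
\begin{equation}
\label{eq:jumpstep}
z_i(\tau)\le\delta+\omega_R(2\delta+2R\delta)\qquad\text{for }i\notin A^\delta.
\end{equation}

Consider next a flow that begins at $\tau_0$. Put $A_0:=A$, $A_{n+1}:=A_n^\delta$ and $B:=1+2L_R+2L_RRT$, and define
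\begin{equation*}
\psi_0(\tau):=2R,\qquad\psi_{n+1}(\tau):=B\delta+2L_R\int_{\tau_0}^\tau\psi_n(r)\,dr.
\end{equation*}
We show by induction that $z_i\le\psi_n$ throughout the step for all $i\notin A_n$. This is clear for $n=0$. Assume it for $n$ and let $i\notin A_{n+1}$. At times when $u_i\ne v_i$, the values of $f_i$ along the two solutions differ by at most $2L_R$. At all other times they differ by at most $L_R(2\psi_n+2R\delta)$, by \eqref{eq:off}. Consequently,
\begin{equation*}
z_i(\tau)\le\delta+2L_R\ell_i+L_R\int_{\tau_0}^\tau(2\psi_n(r)+2R\delta)\,dr\le\psi_{n+1}(\tau),
\end{equation*}
which completes the induction. Solving the recursion for $\psi_n$, we find that throughout the step
\begin{equation}
\label{eq:flowstep}
z_i\le B\delta e^{2L_RT}+2R\,\frac{(2L_RT)^n}{n!}\qquad\text{for }i\notin A_n.
\end{equation}
Choose $n\ge1$ so that the last term is at most $\varepsilon'/2$. Then choose $\delta\in(0,\varepsilon')$ so that the right-hand sides of \eqref{eq:jumpstep} and \eqref{eq:flowstep} are at most $\varepsilon'$. For both kinds of step, the claim holds with $A'=A_n$ and $K=(1+\phi(\delta))^n$.\mer

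\medskip
Set $\delta_J:=\min\{\varepsilon,1/2\}$. For $j=J,\ldots,1$, let $\delta_{j-1}$ and $K_j$ be given by Claim~\ref{clm:step} with $\varepsilon'=\delta_j$. Then $\delta_0<\cdots<\delta_J\le\varepsilon$. The set
\begin{equation*}
A:=\{i:x_i(s)\ne y_i(s)\text{ or }\ell_i>\delta_0\}
\end{equation*}
has weight at most $1/\delta_0$ times the bracket in \eqref{eq:comp}, by Markov's inequality. Apply the claim to the steps in succession. After step $j$ we have $z_i\le\delta_j$ outside a superset of $A$ whose weight is at most $K_1\cdots K_j\,m(A)$. Outside this superset we also have $\ell_i\le\delta_0\le\delta_j$, so the claim applies to the next step. Hence \eqref{eq:comp} holds with $C=K_1\cdots K_J/\delta_0$.\qed

\subsection{Proof of Lemma~\ref{lem:lin}}
\label{sec:pf-lin}

Put $z:=\sum_jm_j|x_j-y_j|$ and $b:=\sum_jm_j|u_j-v_j|$. Since $m$ is a probability vector, $z$ is bounded on $[s,t]$ and $b$ is $\nu$-essentially bounded there. By \eqref{eq:Piprop}, $\sum_im_iD_i(x,y)\le(1+1/q)z$. On a flow interval beginning at $\tau_0$, it follows that
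\begin{equation*}
z(\tau)\le z(\tau_0)+\int_{\tau_0}^\tau\big(L^*z(r)+Lb(r)\big)\,dr.
\end{equation*}
At an impulse time, $z(\tau)\le(1+L^*)z(\tau^-)+Lb(\tau)\le e^{L^*}z(\tau^-)+Lb(\tau)$. The result follows from Gronwall's inequality on each flow interval and induction on the number of impulses.\qed

\subsection{Proof of Proposition~\ref{prop:focus}}
\label{sec:pf-focus}

Let $J_k:=[1-2^{1-k},1-2^{-k})$, an interval of length $2^{-k}$. On the path with nodes $1,\ldots,N$, consider
\begin{equation*}
\dot x_i=-x_i+u_i+F_{i-1}-F_i,\qquad F_k:=\one_{J_k}(t)\,e^{12(|x_k|+|x_{k+1}|)}\,x_k\quad(1\le k<N),
\end{equation*}
with $F_0=F_N=0$. Assumption~\ref{as:loc} holds uniformly in $N$. Since $F_k$ has the sign of $x_k$,
\begin{equation*}
\frac{d}{dt}\sum_i|x_i|\le-\sum_i|x_i|+\sum_i|u_i|
\end{equation*}
almost everywhere. Hence \eqref{eq:agg} holds with $\kappa=1$ and $\alpha(r)=\sigma(r)=\chi(r)=r$.

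Now let $u=0$ and $x_i(0)=1$ for all $i$, and put $y_i:=e^tx_i$. These functions remain positive. During $J_k$, with $k<N$, only $y_k$ and $y_{k+1}$ change, and their sum is constant.

We claim that $(k+1)/2\le y_k\le k$ at the beginning of $J_k$, for $1\le k\le N$. This is true for $k=1$. Assume it for some $k<N$. Since $y_{k+1}=1$ at the beginning of $J_k$, we have $x_k+x_{k+1}\ge(k+3)/(2e)\ge k/6$ on $J_k$. Therefore $\dot y_k\le-e^{2k}y_k$ on $J_k$, and at its end $y_k\le ke^{-3^k}\le1/2$. It follows that $(k+2)/2\le y_{k+1}\le k+1$ at the beginning of $J_{k+1}$, which proves the claim.

In particular, $x_N(1)\ge(N+1)/(2e)$, although $\|x(0)\|=1$ and $u=0$. The family is not strongly ISS.\qed

\subsection{Proof of Corollary~\ref{cor:lp}}
\label{sec:pf-lp}

Write $\|\xi\|_p:=(\sum_i|\xi_i|^p)^{1/p}$.

a) Let $\bar w\ge1$ bound the column sums and take $q=1/(2\bar w)$. The column sums of $\Pi$ are then at most $2$. Apply Theorem~\ref{thm:main} with $\kappa=1$ and with $\sqrt c$ in place of $c$, and sum \eqref{eq:node} over $i$. For all large $p$,
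\begin{equation*}
\|x(t)\|_p^p\le2(\sqrt c\,G)^p\int_{(t_0,t]}e^{-\theta(s,t)}\|u(s)\|_p^p\,d\nu(s).
\end{equation*}
Integrate in $t$ with respect to $\nu$, using $\int_{[s,\infty)}e^{-\theta(s,t)}\,d\nu(t)\le1+\int_0^\infty e^{-r}\,dr=2$. This gives the assertion with the constant $4(\sqrt c\,G)^p$, which is at most $(cG)^p$ for large $p$.

b) If $\alpha$, $\sigma$ and $\chi$ are multiples of $r^p$, then \eqref{eq:cone1} and \eqref{eq:cone2} give exponential ISS.

Conversely, let the family be exponentially ISS. Apply Theorem~\ref{thm:main} with $q=1/2$, $\kappa=1$, $c=2$ and an admissible exponent $p_0\ge1$. Put $Q_{ij}:=2^{-d(i,j)/p_0}$, so that $\pi_{ij}\le\pi_{ij}^{1/p_0}\le Q_{ij}$. Given a solution $x$ and times $t_0\le s\le t$, let $y$ be the zero-input solution with $y(s)=x(s)$. From \eqref{eq:node}, the subadditivity of $r^{1/p_0}$ and Lemma~\ref{lem:lin},
\begin{align*}
|y_i(t)|&\le2Me^{-\theta(s,t)/p_0}\sum_jQ_{ij}|x_j(s)|,\\
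|x_i(t)-y_i(t)|&\le2Le^{3L\theta(s,t)}\int_{(s,t]}\sum_jQ_{ij}|u_j|\,d\nu.
\end{align*}
The matrix $Q$ is symmetric, and its row sums are at most $S:=\sum_{n\ge0}V(n)2^{-n/p_0}$. Subexponential growth makes $S$ finite. By Schur's test, $Q$ has norm at most $S$ on $\ell^p$, and so
\begin{equation}
\label{eq:window}
\|x(t)\|_p\le2MSe^{-\theta(s,t)/p_0}\|x(s)\|_p+2LSe^{3L\theta(s,t)}\int_{(s,t]}\|u\|_p\,d\nu.
\end{equation}
Choose $T>0$ with $2MSe^{-T/p_0}\le1/2$. Working backwards from $t$, divide $(t_0,t]$ into intervals of $\nu$-measure between $T$ and $T+1$, and one remaining interval of measure at most $T+1$. Iterating \eqref{eq:window} over these intervals gives
\begin{equation*}
\|x(t)\|_p\le B\Big[e^{-\kappa'\theta(t_0,t)}\|x(t_0)\|_p+\int_{(t_0,t]}e^{-\kappa'\theta(s,t)}\|u(s)\|_p\,d\nu(s)\Big],
\end{equation*}
with $\kappa'=\ln2/(T+1)$ and $B=4S\max\{M,Le^{3L(T+1)}\}$. By H\"older's inequality and \eqref{eq:mass}, the estimate \eqref{eq:agg} holds with rate $\kappa'$, $\alpha(r)=r^p$ and $\sigma(r)=\chi(r)=B^p\eta_{\kappa'}^{1-p}r^p$.\qed

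\section{Conclusions}
\label{sec:conc}

For impulsive networks with common impulse times and uniformly regular, summable couplings, the passage from ISS to integral estimates works in space as well as in time. Strong ISS in the supremum norm is equivalent to a nodewise bound by a discounted space-time mean, for every topology and with almost the same gain. Sums over the whole network are controlled for all such dynamics exactly when the halo function is finite. For globally Lipschitz dynamics on undirected graphs of bounded degree, the reverse implication always holds exactly when the growth is subexponential. We have not treated communication delays, state-triggered jumps, or stability notions in which each node counts only its own impulses. The proof of Theorem~\ref{thm:weighted} suggests that the main task in those settings is to find a counterpart of Lemma~\ref{lem:comp}.

\end{document}
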